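# Nontangential Cuts and the Oracle Complexity of Decomposition with Smooth Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A cutting plane algorithm that solves each subproblem accurately pays the number of cuts times the cost of a subproblem. This paper shows that the product can be replaced by a sum for convex problems of Benders type whose subproblems are smooth and have a fixed feasible set. With $m$ complicating variables and one projected gradient step per subproblem, $O(m\ln(B/\varepsilon)+\sqrt{\beta R^2/\varepsilon})$ first-order evaluations give accuracy $\varepsilon$. Here $\beta$ is the smoothness constant, $R$ bounds the initial distance, and $B$ bounds the initial values. Under quadratic growth with condition number $\kappa$, the count is $O((m+\sqrt\kappa)\ln(B/\varepsilon))$. For deterministic methods, small $\varepsilon$ and large dimension, both bounds are optimal up to constant factors. For unconstrained problems, an additive bound holds even when the complicating directions are unknown.

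Convex–concave problems behave differently. For them the factor $m$ in the product can be reduced to $\sqrt m$. However, when nonlinear dependence on the multipliers is allowed, no deterministic algorithm attains the sum. All bounds count evaluations, not arithmetic operations.

**Keywords:** Cutting Plane Algorithm, Benders Decomposition, Truncated Subproblems, Oracle Complexity

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex. Let $U\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $\phi$ be continuous on $\mathbb R^n\times U$. Fixing the complicating variables $u$ leaves the subproblem

$$\mathrm S[u]:\quad L(u)=\inf_{x\in X}\phi(x,u).$$

Decomposition methods address one of two problems:

$$\mathrm P:\quad f^*=\min_{u\in U}L(u),\qquad \phi\text{ jointly convex},$$

$$\mathrm D:\quad f^*=\max_{u\in U}L(u),\qquad \phi\text{ convex in }x\text{ and concave in }u.$$

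Problem P is of Benders type. Problem D includes the Lagrangian dual of a convex program with bounded multipliers. Put $F(x)=\min_{u\in U}\phi(x,u)$ for P and $F(x)=\max_{u\in U}\phi(x,u)$ for D. In both cases $f^*=\inf_XF$. An *$\varepsilon$-solution* is a point $x\in X$ with $F(x)\le f^*+\varepsilon$.

With $|\cdot|$ denoting the Euclidean norm, assume the following.

**A1.** For each $u\in U$, the gradient of $\phi(\cdot,u)$ is $\beta$-Lipschitz on $\mathbb R^n$.

**A2.** We have $\phi\ge0$ on $X\times U$. A given $x_0\in X$ satisfies $\phi(x_0,\cdot)\le B$ on $U$, and $F$ has a minimizer $x^*$ over $X$ with $|x_0-x^*|\le R$.

Any known lower bound on $\phi$ can be shifted to zero. No smoothness in $u$ is required. The linear rates also need quadratic growth.

**A3.** For some $0<\mu\le\beta$, $F(x)\ge f^*+\frac\mu2|x-x^*|^2$ on $X$.

For D, A3 holds if every subproblem is $\mu$-strongly convex. For P, it holds if $\phi-\frac\mu2|x|^2$ is jointly convex, but strong convexity of the individual subproblems does not imply it. The constants are known to the algorithms. Throughout, $0<\varepsilon\le B/2$ and

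$$K=m\ln(B/\varepsilon),\qquad N=\sqrt{\beta R^2/\varepsilon},\qquad \kappa=\beta/\mu .$$

An *evaluation* at $(x,u)\in\mathbb R^n\times\operatorname{int}U$ returns $\phi(x,u)$, $\nabla_x\phi(x,u)$, and a subgradient (for D, a supergradient) $b$ of $\phi(x,\cdot)$ at $u$. The usual nested method has the following form.

**The nested cutting plane algorithm**

Step 0: Begin with the localization set $U$.

Step 1: Choose a center $u$ of the localization set.

Step 2: Solve S[$u$] accurately. Use the resulting cut, which is nearly tangent to $L$, to shrink the set. Go to Step 1.

With good centers and an accelerated gradient method, this takes about $K$ subproblems of about $N$ evaluations each, provided that subproblem accuracy $\varepsilon$ suffices. For strongly convex subproblems, bounds of order $m\sqrt\kappa$ times logarithms are given by Gladin et al. [2021] for P and by Xu [2021] for Lagrangians. Zakeri et al. [2000] study Benders cuts from nearly optimal solutions.

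Lawphongpanich [2001] proposed stopping each Lagrangian subproblem after a fixed number of iterations, so that the cuts are nontangential. He proved convergence and observed large savings in total subproblem work. That raises the question addressed here: how much of the product can truncation remove?

| Problem | Under A1–A2 | Under A1–A3 |
|---|---|---|
| P (Theorem 1) | $O(K+N)$ | $O((m+\sqrt\kappa)\ln(B/\varepsilon))$ |
| D (Theorem 3) | $O(K+\sqrt K\,N)$ | $O((m+\sqrt{m\kappa})\ln(B/\varepsilon))$ |

All implied constants are absolute. Thus P costs only as much as one cutting plane run plus *one* subproblem. Theorem 4 shows that the same statement is false for D, for deterministic methods and $\phi$ nonlinear in $u$.

Additive bounds are known in other settings. Lan [2016] treats a smooth plus a nonsmooth function and pays order $\varepsilon^{-2}$ for the latter. Kovalev et al. [2022] require smoothness in both blocks. Zhang and Lan [2022] avoid the factor $m$ for Lagrangians, using the full constraint Jacobian at each evaluation. Fomin and Gasnikov [2026] also dispense with accurate subproblem solutions in D, and theirs is the closest work to Theorem 3. Bubeck and Lee [2016] and the preprint [20] combine acceleration with centers of localization sets for functions that are smooth in all variables.

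Section 2 gives the algorithm for P. Section 3 removes the need to know the complicating variables. Sections 4 and 5 prove the upper and lower bounds for D.

## 2. A Nontangential Cutting Plane Algorithm for Problem P

The algorithm keeps an incumbent $y\in X\times U$ and a bound $h\ge\phi(y)$. In place of a localization set, it keeps a probability density $p$ on triples $(x,u,t)$, where $t$ is a candidate optimal value. It has one parameter, $\sigma>0$.

**Algorithm 1**

Step 0: Take any $u_0\in U$. Set $y=(x_0,u_0)$, $h=B$ and $c=x_0$. Let $p$ be the product of the normal density $\mathcal N(c,\sigma^2I)$ and the uniform density on $U\times[0,B]$.

Step 1: Let $(z,\bar t)$ be the mean of $p$, with $z\in\mathbb R^{n+m}$. Set
$$\delta=h-\bar t,\qquad \gamma=\min\{1,\delta/(8\beta\sigma^2)\},\qquad w=(\hat x,\hat u)=(1-\gamma)y+\gamma z.$$

Step 2: Evaluate at $w$, obtaining $g=\nabla_x\phi(w)$ and $b$. Take one step on S[$\hat u$]:
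$$x^+=\operatorname{proj}_X(\hat x-g/\beta),\qquad a=\beta(\hat x-x^+),\qquad h^+=\phi(w)+g\cdot(x^+-\hat x)+\frac{|a|^2}{2\beta}.$$
Define
$$\ell(x,u)=h^++\frac{|a|^2}{2\beta}+a\cdot(x-\hat x)+b\cdot(u-\hat u).$$

Step 3: Take one of the following steps, normalize $p$, and go to Step 1.

- *Serious step*, if $h^+\le h-\gamma\delta/2$. Multiply $p$ by $e^{(h-t)/(2\delta)}\mathbf 1\{t\le h^+\}$. Then set $y=(x^+,\hat u)$ and $h=h^+$.
- *Null step*, otherwise. Multiply $p$ by $\mathbf 1\{\ell(x,u)\le t+2\sigma|a|\}$.

If no mass remains, the algorithm stops. The proof of Lemma 2 shows that this cannot happen while $h>f^*+\varepsilon$. Since $p$ is a density supported where $u\in U$ and $t\le h$, we have $\delta>0$ and $\hat u\in\operatorname{int}U$.

Under A3 the algorithm runs in *stages*. A stage ends as soon as the sum of $1/\delta$ over its serious steps reaches $36/(\mu\sigma^2)$. The algorithm then *restarts*. It halves $\sigma^2$, sets $c$ to the $x$-part of $y$, and replaces $p$ by the product of $\mathcal N(c,\sigma^2I)$ and the current $(u,t)$-marginal of $p$. Without restarts, the whole run is one stage.

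Serious and null steps come from bundle methods. Evaluating between the incumbent and a second point is the device behind Nesterov's acceleration and the in-out separation of Ben-Ameur and Neto [2007]. Exponential reweighting is used by Kalai and Vempala [2006].

The analysis needs four facts.

a) Products and marginals of log-concave functions are log-concave. A half-space containing the mean of a log-concave density has probability at least $1/e$ (see Lovász and Vempala [2007]).

b) If $Y\ge0$ has a log-concave density, then $\mathbb EY^j\le j!\,(\mathbb EY)^j$ (Barlow et al. [1963]). Hence $\mathbb Ee^{Y/(2\mathbb EY)}\le2$.

c) If $\xi_1,\dots,\xi_j$ are jointly normal with mean zero, then $\Pr(|\xi_i|\le r_i\ \forall i)\ge\prod_i\Pr(|\xi_i|\le r_i)$ (Šidák [1967]). This is at least $0.95^j$ when each $r_i$ is at least two standard deviations of $\xi_i$.

d) If $\nu=\mathcal N(0,\sigma^2I)$ and $C=-C$, then
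$$\nu(v+C)=e^{-|v|^2/(2\sigma^2)}\int_C\cosh(v\cdot\xi/\sigma^2)\,d\nu(\xi)\ge e^{-|v|^2/(2\sigma^2)}\nu(C).$$

By (a), $p$ is always log-concave. The first lemma shows that a step which fails to improve the incumbent produces a deep cut. The required depth involves $a$ but not $b$, which is why smoothness in $u$ is unnecessary.

**Lemma 1:** We have $\phi(x^+,\hat u)\le h^+$ and $\ell\le\phi$ on $X\times U$. A null step leaves mass at most $1-1/e$, and a serious step leaves mass at most $2$.

**Proof:** The first inequality follows from A1. At an interior point, every subgradient of $\phi(\hat x,\cdot)$ extends to a subgradient of $\phi$, whose $x$-part must be $g$. Thus $(g,b)$ is a subgradient of $\phi$ at $w$. The projection gives $(g-a)\cdot(x-x^+)\ge0$ for $x\in X$. Therefore, on $X\times U$,
$$\phi(x,u)\ge\phi(w)+g\cdot(x^+-\hat x)+a\cdot(x-x^+)+b\cdot(u-\hat u)=\ell(x,u).$$

At a null step, $\ell(y)\le h$ gives
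$$\gamma\ell(z)=\ell(w)-(1-\gamma)\ell(y)>\gamma h-\frac{\gamma\delta}2+\frac{|a|^2}{2\beta}.$$
Hence
$$\ell(z)-\bar t>\frac\delta2+\frac{|a|^2}{2\beta\gamma}\ge|a|\sqrt{\frac{\delta}{\beta\gamma}}\ge2\sigma|a|.$$
The discarded half-space therefore contains the mean, and (a) applies. For a serious step, apply (b) to $Y=h-t$. ∎

Suppose that $h>f^*+\varepsilon$ still holds after $k$ iterations. During these iterations, put
$$\Delta=h-f^*-\varepsilon/2 .$$
This quantity is nonincreasing and lies in $(\varepsilon/2,B]$. In sums over steps, $\Delta$ and $\delta$ are taken before the step.

**Lemma 2:** If $k_0$ of these iterations are null steps, then
$$0.4\,k_0+\sum_{\text{serious}}\Big(\frac{\Delta}{2\delta}-\ln2\Big)\le(m+1)\ln\frac{4B}\varepsilon+\sum_{\text{stages}}\frac{|c-x^\circ|^2}{2\sigma^2},\tag1$$
where $\eta=\varepsilon/(4B)$ and $x^\circ=(1-\eta)x^*+\eta x_0$.

**Proof:** Choose $u^*\in U$ with $\phi(x^*,u^*)=f^*$, and let
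$$S=\big((1-\eta)u^*+\eta U\big)\times[f^*+\varepsilon/4,\ f^*+\varepsilon/2].$$
The set $S$ lies in $U\times[0,B]$ and initially has probability $\eta^{m+1}$. Convexity and A2 give
$$\phi(x^\circ,u)\le f^*+\varepsilon/4\le t\qquad\text{for }(u,t)\in S.\tag2$$

Consider a stage with $j$ null steps, whose vectors $a$ are $a_1,\dots,a_j$. Put
$$C=\{\xi:\ |a_i\cdot\xi|\le2\sigma|a_i|,\ i=1,\dots,j\}.$$
By (2) and Lemma 1, all of $(x^\circ+C)\times S$ survives these null steps. On the same set, each serious step multiplies the density by at least $e^{\Delta/(2\delta)}$.

At the start of the stage, $x$ is independent of $(u,t)$. By (c) and (d), $x^\circ+C$ then has probability at least $0.95^je^{-|c-x^\circ|^2/(2\sigma^2)}$. Lemma 1 bounds the normalizing constants. The stage thus multiplies the marginal probability of $S$ by at least
$$e^{-|c-x^\circ|^2/(2\sigma^2)}\Big(\frac{0.95}{1-1/e}\Big)^{j}\prod_{\text{serious}}\frac{e^{\Delta/(2\delta)}}2 .$$
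In particular, the mass never vanishes. A restart preserves the probability of $S$. This probability is at most one, and $0.95/(1-1/e)>e^{0.4}$, so (1) follows. ∎

**Theorem 1:** Consider problem P under A1 and A2.

(i) With $\sigma^2=R\sqrt{\varepsilon/\beta}$ and no restarts, Algorithm 1 reaches $\phi(y)\le f^*+\varepsilon$ within $O(K+N)$ evaluations.

(ii) If A3 also holds, the restarted algorithm with initial $\sigma^2=B/\sqrt{\beta\mu}$ does so within $O((m+\sqrt\kappa)\ln(B/\varepsilon))$ evaluations.

**Proof:** It suffices to bound the number $k$ above. Call a serious step *long* if $\delta>\Delta/8$, and let $k_1$ be the number of long steps. Every other serious step has $\Delta/(4\delta)-\ln2>0.4$. Consequently,
$$0.4(k-k_1)-k_1\ln2\le0.4\,k_0+\sum_{\text{serious}}\Big(\frac\Delta{4\delta}-\ln2\Big).\tag3$$
We bound $k_1$ and the right side of (3).

(i) The last sum in (1) is at most $R^2/(2\sigma^2)=N/2$. The right side of (3) is therefore $O(K+N)$.

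A long step with $\gamma=1$ multiplies $\Delta$ by at most $15/16$, so there are at most $16\ln(2B/\varepsilon)$ of them. A long step with $\gamma<1$ lowers $\Delta$ by at least $\delta^2/(16\beta\sigma^2)$. It thus raises $1/\Delta$ by at least $1/(1024\beta\sigma^2)$. Since $1/\Delta<2/\varepsilon$, there are at most $2048N$ of these.

(ii) Assumption A3 gives $|x_0-x^*|^2\le2B/\mu$. The first stage thus contributes at most $\sqrt\kappa$ to the last sum in (1).

At a restart, $F(c)-f^*\le h-f^*\le2\Delta$. Also $F(x^\circ)-f^*\le\varepsilon/4\le\Delta/2$ by (2). Applying A3 to both points gives $|c-x^\circ|^2\le9\Delta/\mu$. If $\sigma^2$ is the variance of the stage just completed, the new stage contributes at most
$$\frac{9\Delta}{\mu\sigma^2}\le\sum_{\substack{\text{serious steps of}\\\text{the completed stage}}}\frac{\Delta}{4\delta}.$$
This uses the restart rule and the monotonicity of $\Delta$. Subtracting these terms from (1) bounds the right side of (3) by $(m+1)\ln(4B/\varepsilon)+\sqrt\kappa$.

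A long step with $\delta\ge\sigma^2\sqrt{\beta\mu}$ has $\gamma\ge1/(8\sqrt\kappa)$. It multiplies $\Delta$ by at most $1-1/(128\sqrt\kappa)$, so there are at most $128\sqrt\kappa\ln(2B/\varepsilon)$ such steps.

By the restart rule, a stage has at most $36\sqrt\kappa+1$ serious steps with $\delta<\sigma^2\sqrt{\beta\mu}$. Such a step can be long only if $\sigma^2\sqrt{\beta\mu}>\varepsilon/16$. This holds in at most $1+\log_2(16B/\varepsilon)$ stages. Hence $k_1=O(\sqrt\kappa\ln(B/\varepsilon))$. ∎

Both bounds match the classical lower bounds for deterministic methods (Nemirovski and Yudin [1983]), for small $\varepsilon$ and large $n$. Functions of $u$ alone on a cube require $\Omega(K)$ evaluations. Functions of $x$ alone require $\Omega(N)$ when $B\ge\beta R^2$. Under A3 with $\kappa\ge2$, they require $\Omega(\sqrt\kappa\ln(B/\varepsilon))$.

As in the center of gravity method, the mean in Step 1 uses no evaluations but is expensive to compute. No claim about running time is made.

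## 3. Unknown Complicating Variables

The normal density in Algorithm 1 treats all directions alike, and this allows the complicating directions to be learned. Let $f\ge0$ be convex on $\mathbb R^n$, with $f(x_0)\le B$ and a minimizer $x^*$ within distance $R$ of $x_0$. An evaluation now returns a value and a subgradient. Assume that
$$f(x+d)\le f(x)+g\cdot d+\frac\beta2|d|^2+\frac12d^THd+M|\Pi d|\qquad\forall x,d,\ \forall g\in\partial f(x).\tag4$$
Here $H$ is a fixed positive semidefinite matrix, $M\ge0$, and $\Pi$ is a fixed orthogonal projector of rank $m\ge0$. The algorithm is not given $H$, $M$, $\Pi$ or $m$.

For example, (4) holds with $H=0$ if $f$ is $(M/2)$-Lipschitz along an unknown $m$-dimensional subspace and $\beta$-smooth along its orthogonal complement. It holds with $M=0$ if $\nabla^2f\preceq\beta I+H$ everywhere.

For quadratics, conjugate gradients pay additively for large outlying eigenvalues (Axelsson and Lindskog [1986]). Liu et al. [2023] obtain spectrum-dependent rates beyond quadratics when the Hessian is Lipschitz. Condition (4) does not even require differentiability. The algorithm below learns from failed steps, as quasi-Newton methods and the method of Karmarkar et al. [2026] do.

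**Algorithm 2**

Step 0: Set $y=x_0$, $h=B$, $\bar\beta=30\beta$, $Q=\bar\beta I$ and $\sigma^2=R\sqrt{\varepsilon/\beta}$. Let $p$ be the product of $\mathcal N(x_0,\sigma^2I)$ and the uniform density on $[0,B]$.

Step 1: Compute $z,\bar t,\delta,\gamma,w$ as in Algorithm 1, with $\bar\beta$ in place of $\beta$. If $\delta\le\varepsilon/16$, multiply $p$ by $e^{(h-t)/(2\delta)}$, normalize, and repeat Step 1.

Step 2: Obtain $f(w)$ and $g\in\partial f(w)$. Set $d=-Q^{-1}g$ and $\alpha=\sqrt{g^TQ^{-1}g}$. Obtain $h^+=f(w+d)$ and $g^+\in\partial f(w+d)$. Let $\ell(x)=f(w)+g\cdot(x-w)$.

Step 3: Take the first applicable action, normalize $p$, and go to Step 1.

- If $h^+\le h-\gamma\delta/2$, take a serious step with new incumbent $w+d$.
- If $h^+\le f(w)-\alpha^2/2+\gamma\delta/4$, take a null step with the factor $\mathbf 1\{\ell(x)\le t+2\sigma\bar\beta^{1/2}\alpha\}$.
- Otherwise, add $vv^T$ to $Q$, where $v=(g^+-g)/\sqrt{(g^+-g)\cdot d}$.

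**Theorem 2:** Under the assumptions of this section, and with $N\ge1$, Algorithm 2 reaches $f(y)\le f(x^*)+\varepsilon$ within
$$O\Big(N+m\ln(2+MR/\varepsilon)+\ln\det(I+H/\beta)+\ln(B/\varepsilon)\Big)$$
evaluations.

**Proof:** We first count the updates of $Q$. Since $\beta\sigma^2=\varepsilon N$, every visit to Step 2 has $\gamma\delta/4\ge\omega$, where $\omega=2^{-18}\varepsilon/N$. Put
$$A=\beta I+H+\frac{M^2}{2\omega}\Pi,\qquad E=\ln\det(A/\beta).$$
For positive semidefinite $A_1$ and $A_2$, we have $\det(I+A_1+A_2)\le\det(I+A_1)\det(I+A_2)$. Hence
$$E\le\ln\det(I+H/\beta)+O(m\ln(2+MR/\varepsilon)).$$
By (4),
$$f(x+d)\le f(x)+g\cdot d+\tfrac12d^TAd+\omega\qquad\forall x,d,\ \forall g\in\partial f(x).\tag5$$

At an update, let $s=(g^+-g)\cdot d$. Convexity and the failure of the null step test give
$$s\ge h^+-f(w)-g\cdot d>\tfrac12d^TQd+\omega .$$
The function $f-\ell$ is nonnegative, satisfies (5), and has subgradient $g^+-g$ at $w+d$. Minimizing its upper bound at that point gives
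$$\tfrac12(g^+-g)^TA^{-1}(g^+-g)\le h^+-f(w)-g\cdot d+\omega.$$
Add the same inequality with the two points exchanged. This yields $(g^+-g)^TA^{-1}(g^+-g)\le s+2\omega\le3s$. Together with the Cauchy–Schwarz inequality, we obtain
$$v^TA^{-1}v\le3,\qquad v^TQ^{-1}v\ge\frac{(v\cdot d)^2}{d^TQd}\ge\frac12 .$$

Each update therefore multiplies $\det Q$ by at least $3/2$. After $J$ updates, $Q\preceq30A+\sum vv^T$. Since $\ln\det(I+Z)\le\operatorname{tr}Z$ for $Z\succeq0$,
$$J\ln(3/2)\le\ln\det(Q/\bar\beta)\le E+J/10 .$$
Thus $J\le4E$ and $\ln\det(Q/\bar\beta)\le2E$ at all times.

Next we repeat the argument of Section 2. At a null step, the two tests give
$$\ell(z)-\bar t>\frac\delta4+\frac{\alpha^2}{2\gamma}\ge\alpha\sqrt{\frac\delta{2\gamma}}\ge2\sigma\bar\beta^{1/2}\alpha .$$
The mass bounds in Lemma 1 therefore remain valid. A reweighting in Step 1 counts as a serious step. It is not long, because $\delta\le\varepsilon/16<\Delta/8$.

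In Lemma 2, take $f^*=f(x^*)$, $x^\circ=x^*$, $S=[f^*,f^*+\varepsilon/2]$ and
$$C=\{\xi:\ |g_i\cdot\xi|\le2\sigma\bar\beta^{1/2}\alpha_i\text{ for every null step }i\}.$$
Let $Q$ now denote the last matrix, which dominates all earlier ones. By (c), $C$ has probability at least $0.95^{k_0}$ under $\mathcal N(0,\sigma^2\bar\beta Q^{-1})$. Since $Q\succeq\bar\beta I$, the density of $\mathcal N(0,\sigma^2I)$ is pointwise at least $\det(Q/\bar\beta)^{-1/2}$ times that density.

It follows that (1) holds with right side $\ln(2B/\varepsilon)+N/2+E$. The count of long steps in Theorem 1(i) applies with $\bar\beta$ in place of $\beta$. Inequality (3), applied to the serious and null steps, and the bound on $J$ complete the proof. ∎

As an illustration, suppose that $\nabla^2f\preceq H$ everywhere and that only $\operatorname{tr}H\ge\varepsilon/R^2$ is known. Choose $\beta=(\operatorname{tr}H)^{2/3}(\varepsilon/R^2)^{1/3}$. Theorem 2 then gives $O((R^2\operatorname{tr}H/\varepsilon)^{1/3}+\ln(B/\varepsilon))$ evaluations.

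## 4. A Nontangential Cutting Plane Algorithm for Problem D

In D, an evaluation at any $(x_i,u_i)$ with $x_i\in X$ gives a cut
$$\ell_i(u)=\phi(x_i,u_i)+b_i\cdot(u-u_i)\ge\phi(x_i,u).$$
Associate the cut $\ell_0\equiv B$ with $x_0$, and put $\hat L=\min_i\ell_i$. By the minimax theorem, there are convex weights $\pi_i$ with $\max_U\sum\pi_i\ell_i=\max_U\hat L$. The point $\bar x=\sum\pi_ix_i$ satisfies $F(\bar x)\le\max_U\hat L$. This is the primal recovery used by Lawphongpanich [2001].

For the subproblems we use a standard accelerated gradient method (see Tseng [2008]). Applied to a convex, $\beta$-smooth function $\psi$ from $z_0\in X$, it uses one gradient per step and produces $y_j,z_j\in X$ with
$$\frac{j(j+1)}{2\beta}\big(\psi(y_j)-\psi(x)\big)+|z_j-x|^2\le|z_0-x|^2\qquad\forall x\in X.\tag6$$
The outer loop is a level method in the sense of Lemaréchal et al. [1995]. Its distinguishing feature is that the auxiliary point $z_j$ is passed from one subproblem to the next.

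**Algorithm 3**

Step 0: Set $l=0$ and $\Delta=B$, with the single cut $\ell_0$.

Step 1: If $\Delta\le\varepsilon$, return $\bar x$. Otherwise begin a stage with $(z,\rho)=(x_0,R)$. Under A3, use $(z,\rho)=(\bar x,\sqrt{2\Delta/\mu})$ instead.

Step 2: If $\max_U\hat L\le l+3\Delta/4$, replace $\Delta$ by $3\Delta/4$ and go to Step 1. Otherwise let $u$ be the centroid of $V=\{u\in U:\hat L(u)\ge l+\Delta/2\}$.

Step 3: Run the accelerated method on $\phi(\cdot,u)$ from $z$. Its $j$th step *fails* if $\phi(y_j,u)>l+\Delta/2$. Let $r$ count the failed steps of the run.

- If the sum of $r^2$ over this stage's runs, including the current one, ever exceeds $8\beta\rho^2/\Delta$, replace $(l,\Delta)$ by $(l+\Delta/4,\,3\Delta/4)$ and go to Step 1.
- At the first step $j$ that does not fail, add the cut from $(y_j,u)$, set $z=z_r$, and go to Step 2.

**Theorem 3:** For problem D under A1 and A2, Algorithm 3 returns an $\varepsilon$-solution after $O(K+\sqrt K\,N)$ evaluations. If A3 also holds, the count is $O((m+\sqrt{m\kappa})\ln(B/\varepsilon))$.

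**Proof:** We claim that $l\le f^*\le\max_U\hat L\le l+\Delta$ at every visit to Step 1. This implies that the output is an $\varepsilon$-solution and that $|z-x^*|\le\rho$ at the start of each stage.

Only the increase of $l$ needs justification. Suppose that $f^*<l+\Delta/4$. Since $\phi(x^*,u)\le f^*$ for every $u$, inequality (6) shows that $r$ failed steps reduce $|z-x^*|^2$ by at least $r^2\Delta/(8\beta)$. Then $\sum r^2$ cannot exceed $8\beta\rho^2/\Delta$, and $l$ is not increased.

There are $J=O(\ln(B/\varepsilon))$ stages. Let stage $s$ add $k_s$ cuts, and let $W_s=\{u\in U:\hat L(u)\ge l\}$ at its start. Each cut is at most $l+\Delta/2$ at the centroid of $V$, and a constant cut ends the stage. So, just before the last cut of stage $s$, fact (a) gives
$$\operatorname{vol}V\le(1-1/e)^{k_s-1}\operatorname{vol}W_s .$$
At that moment some $\hat u\in U$ has $\hat L(\hat u)>l+3\Delta/4$. Concavity gives $\frac23\hat u+\frac13\{\hat L\ge l\}\subseteq V$. Therefore
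$$\operatorname{vol}W_{s+1}\le3^m(1-1/e)^{k_s-1}\operatorname{vol}W_s,$$
which also holds when $k_s=0$.

Just before any cut, the inequalities $0\le\hat L\le B$ and $\Delta>\varepsilon$ give $(1-\eta)\hat u+\eta U\subseteq V$, where $\eta=\varepsilon/(4B)$. At the last cut of the algorithm we obtain
$$\eta^m\le3^{mJ}(1-1/e)^{\sum k_s-J}.$$
Hence $\sum_s(k_s+1)=O(K)$.

By the Cauchy–Schwarz inequality, stage $s$ has at most $1+\sqrt{8(k_s+1)\beta\rho_s^2/\Delta_s}$ failed steps. Each step uses two evaluations. A second application of the same inequality bounds the total by
$$O\Big(K+\Big(K\sum_s\beta\rho_s^2/\Delta_s\Big)^{1/2}\Big).$$
The inner sum is at most $4N^2$ in the first case and equals $2\kappa J$ in the second. ∎

## 5. The Costs Do Not Add in Problem D

The lower bound uses a smoothed maximum of affine functions with hidden orthogonal slopes, in the manner of Nemirovski and Yudin [1983] and Guzmán and Nemirovski [2015]. Ordinarily the pieces need well separated constant terms, so that an evaluation reveals only one of them. Here most of the separation comes from attaching the pieces to a random walk in $U$.

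**Theorem 4:** Let $m\ge16$, and let $T$ be an integer with $m\le T\le\lfloor m/8\rfloor^2$. There are parameters with
$$n=2T,\qquad B/\varepsilon=O(m),\qquad N^2=2304\,T^{5/2}\sqrt{\ln T}/m,$$
and balls $X$ and $U$, for which every deterministic algorithm needs at least $T$ evaluations to find an $\varepsilon$-solution of some instance of D satisfying A1 and A2.

In particular, for large $m$ there are parameters with $K+N=O(m\ln m)$ for which $m^{6/5}$ evaluations are necessary.

**Proof:** Put
$$\rho=256\sqrt{T\ln T}/m,\qquad\varepsilon=\rho T\ge1,\qquad R=3\varepsilon\sqrt T,\qquad\beta=1,\qquad x_0=0 .$$
Let $X$ and $U$ be the balls about the origin with radii $R$ and $2\sqrt T$. Let $\Sigma$ be the unit simplex of $\mathbb R^T$. For orthonormal $e_1,\dots,e_T\in\mathbb R^n$ and points $p_1,\dots,p_T\in U$, define
$$\phi(x,u)=\max_{\lambda\in\Sigma}\Big\{-\sum_i\lambda_i(\rho i+e_i\cdot x)-\frac12|\lambda|^2-\frac12\Big|\sum_i\lambda_ip_i-u\Big|^2\Big\}.\tag7$$
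The maximand is affine in $x$, $1$-strongly concave in $\lambda$, and jointly concave in $(\lambda,u)$. Thus $\phi$ is convex and $1$-smooth in $x$, and concave in $u$. In terms of the unique maximizer, its gradients are $-\sum\lambda_ie_i$ and $\sum\lambda_ip_i-u$. Adding the constant $B=\varepsilon+R+9T$ ensures A2, and $B/\varepsilon=O(m)$. We omit this constant below.

*The adversary.* Suppose that an algorithm uses fewer than $T$ evaluations. Add idle queries if necessary, and treat its output as the $x$-part of query $T$. Put $w=\lfloor m/8\rfloor$, $r=\lceil T/w\rceil$ and $q_0=0$. Then $w\ge m/16$ and $r\le\min\{w,32T/m\}$.

At query $(x_k,u_k)$, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. Draw $d_k\in\mathbb R^m$ uniformly from the unit vectors orthogonal to all of the following:

- $u_k$ and $q_{k-1}$;
- $q_j$, for the multiples $j<k$ of $r$;
- $d_j$ and $s_j$ (defined below), for $\max\{1,k-w\}\le j<k$.

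These are at most $3w+2\le m/2$ nonzero vectors. Set
$$p_k=q_{k-1}+d_k,\qquad q_k=q_{k-1}+2d_k.$$
Then $|q_k|^2=4k$ and $p_k\in U$.

Answer the query from (7) restricted to the first $k$ indices. Call the maximizer $\lambda^k$, and put $s_k=\sum_i\lambda_i^kp_i-u_k$. Note that $|s_k|\le4\sqrt T$.

*Two estimates.* With positive probability,
$$p_i\cdot d_k\ge-\rho/2\quad(i<k),\qquad s_k\cdot(p_i-q_k)\ge-\rho(i-k)/2\quad(i>k).\tag8$$
To see this, note that $d_k$ is conditionally uniform on the unit sphere of a subspace of dimension at least $m/2$. Hence $\mathbb E[e^{v\cdot d_k}\mid\text{past}]\le e^{|v|^2/m}$. Take $J$ consecutive vectors $d_j$, fixed coefficients $|a_j|\le2$, and a vector $v$ determined before they are drawn. The Chernoff bound gives
$$\Pr\Big(v\cdot\sum a_jd_j<-8|v|\sqrt{J\ln T/m}\Big)\le T^{-4}.\tag9$$

For $i<k$, let $j$ be the largest multiple of $r$ with $0\le j<i$. Then $p_i\cdot d_k=(p_i-q_j)\cdot d_k$. The vector $p_i-q_j$ is a combination of at most $r$ mutually orthogonal $d$'s, so its norm is at most $2\sqrt r$. With $J=1$, the threshold in (9) has magnitude at most $16\sqrt{r\ln T/m}\le\rho/2$.

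For $i>k$, we have $p_i-q_k=2(d_{k+1}+\dots+d_{i-1})+d_i$. This vector is orthogonal to $s_k$ when $i-k\le w$. When $i-k>w$, the threshold in (9) with $v=s_k$ has magnitude at most
$$32\sqrt{T(i-k)\ln T/m}\le\rho(i-k)/2.$$
A union bound over fewer than $T^2$ events proves the claim. Fix an outcome satisfying (8).

*Consistency.* Since $d_k$ is orthogonal to $u_k$ and $q_{k-1}$, the first part of (8) gives $s_k\cdot d_k\ge\lambda_k^k-\rho/2$. For $i>k$, write $p_i-p_k=(p_i-q_k)+d_k$. The second part of (8) then gives
$$\rho(i-k)+s_k\cdot(p_i-p_k)\ge\lambda_k^k .\tag{10}$$

Consider the maximand in (7) at $(x_k,u_k,\lambda^k)$. Because $e_i\cdot x_k=0$ for $i\ge k$, its partial derivatives in $\lambda_k$ and in $\lambda_i$, $i>k$, are
$$-\rho k-\lambda_k^k-s_k\cdot p_k\qquad\text{and}\qquad-\rho i-s_k\cdot p_i .$$
By (10), the second is at most the first. So $\lambda^k$, padded with zeros, satisfies the optimality conditions on all of $\Sigma$. Every answer therefore agrees with the full function (7), and the algorithm makes the same queries on that function.

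*The error.* The point $3\varepsilon\sum_ie_i$ lies in $X$, so $f^*\le-3\varepsilon$. The output satisfies $e_T\cdot x_T=0$, and hence
$$F(x_T)\ge\phi(x_T,p_T)\ge-\rho T-\tfrac12\ge-\tfrac32\varepsilon .$$
It is not an $\varepsilon$-solution. Finally, $N^2=9\rho T^2$, and the choice $T=\lceil m^{6/5}\rceil$ gives the last assertion. ∎

Theorems 1 and 4 separate the two forms of decomposition by a power of $m$. They do not determine the complexity of D. For the parameters just chosen, it lies between $m^{6/5}$ and $m^{3/2}$ times logarithms. The function (7) is also nonlinear in $u$, so Theorem 4 makes no statement about ordinary Lagrangians.
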